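# Analysis of Iterated Correlations: CONCOR Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

CONCOR is a classical method for splitting a network or a data set into two classes. It repeatedly replaces a matrix by the correlation matrix of its rows. Since 1968 the iterates have been observed to converge, almost always to a matrix of signs, but no general convergence theorem has been found. We show that there is none: in dimension 153 the iteration has periodic orbits of every sufficiently large period. We then prove three positive statements for almost every input. A limit, if it exists, is a matrix of signs. All but at most 16 eigenvalues vanish doubly exponentially, whatever the dimension. If the average correlation is eventually at most 1/9, the iteration converges. Each step has the form of a corrected graph convolution, that is, a convolution with the all-ones component removed.

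## 1 Introduction

Blockmodels summarize a network by grouping nodes with similar connections. One of the first algorithms for finding them was CONCOR, short for "convergence of iterated correlations" (Breiger et al., 1975; White et al., 1976). It computes the Pearson correlations between the rows of the input, then the correlations between the rows of the result, and so on. In practice the entries soon approach ±1, and the signs give the classes. Whether the iteration must converge has, to our knowledge, remained open since McQuitty (1968) introduced it.

The iteration is related to an idea of Wang, Baranwal and Fountoulakis (2024). Repeated graph convolution drives all features toward the principal eigenvector, which carries no class information. They subtract this known component and bound what remains, so that each convolution amplifies the spectral gap of the remainder.

CONCOR contains the same correction. Let $J=\mathbf 1\mathbf 1^\top$ and $H=I-J/n$. One step sends a correlation matrix $C$ to
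$$\Phi(C)=D^{-1/2}\Big(C^2-\tfrac1n\,C\mathbf 1\mathbf 1^\top C\Big)D^{-1/2},\qquad D=\operatorname{diag}(CHC).\tag{1}$$
Thus $C$ is convolved with itself, the all-ones component is removed, and the result is normalized.

To obtain a failure, we take features that are close to oversmoothed, and arrange that the correction removes exactly their excess in the dominant direction. No spectral gap then remains. The correction also makes the linearized iteration non-symmetric, which allows it to rotate.

### 1.1 Our Contributions

Call $ss^\top$ a *sign matrix* if $s\in\{\pm1\}^n$ is not constant.

- We settle the convergence question in the negative. CONCOR has cycles of every sufficiently large period.
- For almost every input, the only possible limit is a sign matrix.
- For almost every input, the iterates collapse to rank at most 16. They converge to a sign matrix if their average entry is eventually at most 1/9.

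The cycles bifurcate from an explicit fixed point. The positive results involve a similar correction. The linearized iteration also has the all-ones vector as a trivial eigenvector, and what remains after removing it has norm below one. This leads to injectivity and to lower bounds on volume growth.

## 2 Literature review

The iteration was proposed by McQuitty (1968) and rediscovered by Breiger et al. (1975). Schwartz (1977) compared its output with the first principal component. Kruskal (1978), in an unpublished report, is credited with proving convergence from matrices that are already close to a sign matrix. Chen (2002) used the iterates for visualization, described their loss of rank, and exhibited other limits for symmetric inputs. Alhajj Hassan (2025) reports extensive experiments and describes the global behavior as unresolved. We know of no earlier non-convergent example, and of no earlier theorem on the long-run behavior of almost every input.

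Wang et al. (2024) study powers of a fixed corrected matrix in the contextual stochastic block model. They do not consider CONCOR, where the matrix changes at every step.

We use several standard ideas from dynamics. Our cycles come from a resonant Neimark–Sacker bifurcation (Kuznetsov, 2004). Avoidance of unstable fixed points is familiar from Lee et al. (2016). The use of volume growth to prove almost-everywhere statements follows Rantzer (2001). Our passage to lower rank is an asymptotic phase argument in the manner of Hirsch et al. (1977). We prove the versions that we need.

## 3 Preliminaries and Model Description

We write $\mathbb E$ and $\operatorname{Cov}$ for the mean and covariance over a uniform index $i\in[n]$. For scalar or vector functions of $i$, let $\langle f,g\rangle=\mathbb E[f\cdot g]$ and $\|f\|^2=\langle f,f\rangle$. Euclidean and Frobenius norms are written $|\cdot|$. We put $\operatorname{sym}M=(M+M^\top)/2$, and $\lambda_j$ denotes the $j$th largest eigenvalue.

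Let $\mathcal A$ be the affine space of symmetric $n\times n$ matrices with unit diagonal. Its positive semidefinite members are the *correlation matrices*. Those of rank $k$ form an analytic manifold $\mathcal M_k$. A *null set* in a manifold is a set of Lebesgue measure zero in every chart.

### 3.1 The iteration and its inputs

An *input* is either a data matrix $X\in\mathbb R^{n\times m}$, or a weighted graph, meaning a symmetric matrix with zero diagonal and $m=n$. We assume $n,m\ge3$. "Almost every" refers to Lebesgue measure on either space of inputs.

Let $C_0$ be the Pearson correlation matrix of the rows of the input, and let $C_{t+1}=\Phi(C_t)$. The only correlation matrix with a constant row is $J$, and Proposition 5.2 shows that $\Phi$ never produces it. So the sequence is defined forever if $C_0$ is defined and differs from $J$. We write $\bar C=\mathbf 1^\top C\mathbf 1/n^2$ for the average entry.

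## 4 Results and Interpretation

Our main result is that the iteration can cycle.

**Theorem 4.1.** *For every sufficiently large $N$, there is a $153\times153$ correlation matrix of rank three whose orbit under $\Phi$ has least period $N$. For each such $N$ and all sufficiently large $n$, there is also an $n\times n$ example with no two rows equal.*

These cycles are reached from both kinds of input. A rank-three correlation matrix is the correlation matrix of a data set with four columns. Also, the graph $J-C$ has nonnegative weights and row correlation matrix $\Phi(C)$.

The correction is responsible for the cycles. Suppose that $C$ is the Gram matrix of unit vectors $x_i$, and let $M=\mathbb E[xx^\top]$. Without the correction, one step is $x\mapsto M^{1/2}x/|M^{1/2}x|$, and the new second moment $M'$ satisfies
$$\operatorname{tr}(MM')=\mathbb E\frac{x^\top M^2x}{x^\top Mx}\ge\mathbb E[x^\top Mx]=\operatorname{tr}M^2 .$$
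Hence $|M'|\ge|M|$, with equality only at fixed points. By Theorem 4.1, CONCOR has no quantity with this property.

Next we state our results for typical inputs.

**Theorem 4.2.** *For almost every input, if $C_t$ converges then its limit is a sign matrix.*

**Theorem 4.3.** *For almost every input, the following hold with some $\theta\in(0,1)$ depending on the input.*

1. *$\lambda_j(C_t)=O(\theta^{2^t})$ for all $17\le j\le n$.*
2. *If $\limsup_t\bar C_t\le1/9$, then $|C_t-ss^\top|=O(\theta^{2^t})$ for some sign matrix $ss^\top$.*

### 4.1 Discussion on our Assumptions

Theorems 4.2 and 4.3 apply to every random input with a density, such as any fixed data matrix plus Gaussian noise. They need no planted structure and no initial closeness to a sign matrix.

The hypothesis in Theorem 4.3(2) concerns the orbit, and it limits oversmoothing. A sign matrix satisfies it exactly when each class has at least $n/3$ nodes. Our cycles have $\bar C\approx0.84$. We do not prove that almost every orbit converges without this hypothesis.

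## 5 The Low-Dimensional Iteration

Fix nonzero vectors $\mathbf y=(y_1,\dots,y_n)$ that span $\mathbb R^k$. For $P\succ0$, put $|y|_P=\sqrt{y^\top Py}$ and
$$C_{\mathbf y}(P)_{ij}=\frac{y_i^\top Py_j}{|y_i|_P|y_j|_P},\qquad F_{\mathbf y}(P)=\operatorname{Cov}\Big(\frac{Py}{|y|_P}\Big).$$
We use the first formula for semidefinite $P$ as well, when its denominators are nonzero. For a tuple $\mathbf x$ of unit vectors, we always write
$$\mu=\mathbb Ex,\qquad c_i=x_i-\mu,\qquad\Sigma=\mathbb E[cc^\top],\qquad d_i^2=x_i^\top\Sigma x_i .$$
Its Gram matrix has $\bar C=|\mu|^2=1-\operatorname{tr}\Sigma$. Proofs for this section are in Appendix B.

**Lemma 5.1.** *We have $\Phi(C_{\mathbf y}(P))=C_{\mathbf y}(F_{\mathbf y}(P))$. For invertible $g$,*
$$C_{\mathbf y}(g^\top Pg)=C_{g\mathbf y}(P),\qquad F_{\mathbf y}(g^\top Pg)=g^\top F_{g\mathbf y}(P)g.\tag{2}$$
*For unit vectors $\mathbf x$, we have $F_{\mathbf x}(I)=\Sigma$, and the derivative of $F_{\mathbf x}$ at $I$ is*
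$$\mathcal D(S)=S\Sigma+\Sigma S-\operatorname{sym}\mathbb E[q\,xc^\top],\qquad q_i=x_i^\top Sx_i.\tag{3}$$

So one step moves $x_i$ to $\Sigma^{1/2}x_i/d_i$, where $\Sigma=\mathbb E[xx^\top]-\mu\mu^\top$ is the corrected second moment. The next proposition says that the correction prevents complete oversmoothing, and that a large spectral gap is amplified.

**Proposition 5.2.** *Let $\mathcal K$ be the closure of the set of matrices $\Phi(C)$, over correlation matrices $C\ne J$. Then $J\notin\mathcal K$. There is $\kappa=\kappa(n)>0$ such that every orbit has an integer $k$, called its* eventual rank, *with*
$$\lambda_k(C_t)\ge\kappa\ \text{ for all }t\ge1,\qquad\lambda_{k+1}(C_t)=O(\theta^{2^t})\ \text{ for some }\theta<1.$$
*If $k=1$, then $|C_t-ss^\top|=O(\theta^{2^t})$ for a sign matrix $ss^\top$.*

For $2\le k\le n-1$, let $\mathcal U_k=\{C\in\mathcal M_k:\Phi(C)\in\mathcal M_k\}$. This is the open subset of $\mathcal M_k$ on which $\Sigma\succ0$.

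**Proposition 5.3.** *The map $F_{\mathbf y}$ is an injective local diffeomorphism on $\{P\succ0:F_{\mathbf y}(P)\succ0\}$. The map $\Phi:\mathcal U_k\to\mathcal M_k$ is also an injective local diffeomorphism.*

**Lemma 5.4.** *Let $r=\min(m,n)-1$, and let $\mathcal N\subset\mathcal M_r$ be null. For almost every input, $C_t\in\mathcal M_r\setminus\mathcal N$ for all $t\ge1$.*

## 6 Periodic Orbits

Here we describe the construction for Theorem 4.1. The full proof is in Appendix C.

Write points of $\mathbb R^3$ as $(z,u)\in\mathbb R\times\mathbb C$, and let $h=3849^{-1/2}$. The *triangle* of height $z$ and phase $\varphi$ consists of the three unit vectors $(z,u)$ with $(u/|u|)^3=e^{i\varphi}$. Our configuration has 153 points:

- 25 copies of each of the two triangles of height $59h$ and phases $\varphi\pm\psi$;
- one triangle of height $-43h$ and phase $0$.

We use $\chi=e^{i\varphi}\cos\psi$ as the parameter. The points depend smoothly on it near any value with $0<|\chi|<1$.

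**Proposition 6.1.** *For every $\chi$, this configuration has $\Sigma=\sigma I$ with $\sigma=200h^2$. Modulo multiples of $I$, the symmetric matrices can be identified with $\mathbb R\times\mathbb C^2$ so that $\mathcal D/\sigma$ acts as $2+2\gamma$ on $\mathbb R$, and on $\mathbb C^2$ as*
$$\begin{pmatrix}1&-\beta_1\\-\beta_2&2-\gamma\end{pmatrix},\qquad\gamma=\frac{264}{3849}.$$
*Here $\beta_1$ and $\beta_2$ are positive constant multiples of $\chi-\chi_0$ and $\bar\chi-\chi_1$, for real constants $0<\chi_1<\chi_0<1$.*

At $\chi=\chi_0$ this matrix has the eigenvalue 1. Varying $\chi$ moves that eigenvalue in every direction of the complex plane, so we can place it at $e^{2\pi i/N}$. The linearized iteration then has an orbit of period $N$. A further small change of $\chi$ compensates for the nonlinear terms.

## 7 Typical Limits

Theorem 4.2 rests on the following fact, proved in Appendix D.

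**Proposition 7.1.** *Let $C\in\mathcal M_k$ be a fixed point of $\Phi$, with $k\ge2$. Let $E^u$ be the sum of the generalized eigenspaces of $D\Phi(C)$ for eigenvalues of modulus greater than one. Then $E^u$ contains a nonzero vector tangent to $\mathcal M_k$.*

We do not need to classify the fixed points. At each of them, a cancellation shows that the linearization has trace at least $k^2$ on a space of dimension $k(k+1)/2$. An unstable direction confines the nearby convergent orbits to a null set, and Lemma 5.4 transfers this to the input.

## 8 Volume Growth

In this section we outline the proof of Theorem 4.3. The details are in Appendix E.

Give the positive definite matrices the measure $(\det P)^{-(k+1)/2}dP$, which is invariant under $P\mapsto g^\top Pg$. By (2), the Jacobian of $F_{\mathbf y}$ for this measure depends only on $C=C_{\mathbf y}(P)$. It equals
$$\operatorname{Jac}(C)=|\det\mathcal D|\,(\det\Sigma)^{-(k+1)/2}.$$

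**Proposition 8.1.** *Let $C\in\mathcal U_k$, and let $a\in(0,1)$ satisfy $a^2\ge\bar C$. Put $\tau=1-\bar C$ and $\tau'=1-\overline{\Phi(C)}$. Then*
$$\operatorname{Jac}(C)\ge2^{(k-1)(k+2)/2}\Big(\frac{1-a}2\Big)^{k-1+a(1+a)/2},\tag{4}$$
$$\operatorname{Jac}(C)\ge\frac12\Big(\frac{2^{(k+1)/2}}{26k}\cdot\frac{\tau}{\tau'}\Big)^k.\tag{5}$$

Both bounds come from removing the all-ones eigenvector from the linearization. The ratio $\tau/\tau'$ telescopes along an orbit. So volume grows exponentially when $\bar C$ is small or $k$ is large. However, orbits that keep rank $k$ have only polynomial volume available. Since the map is injective, they must be rare.

**Proposition 8.2.** *For $2\le k\le n-1$, the following set is null:*
$$\mathcal N_k=\Big\{B\in\mathcal M_k:\ \inf_t\lambda_k(\Phi^tB)>0,\quad\liminf_t\frac1t\sum_{u<t}\log\operatorname{Jac}(\Phi^uB)>0\Big\}.$$

A typical orbit of eventual rank $k$ only approaches $\mathcal M_k$, so we need one more step.

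**Proposition 8.3.** *Let $2\le k\le n-1$, and let $\mathcal N\subset\mathcal M_k$ be null. For almost every input of eventual rank $k$, there are a time $T$ and a matrix $B\in\mathcal M_k\setminus\mathcal N$ such that the orbit of $B$ stays in $\mathcal M_k$ and $|\Phi^tB-C_{T+t}|\to0$.*

## 9 Conclusion and Future Work

CONCOR does not always converge. Its centering step prevents complete oversmoothing, but also permits cycles. For almost every input the only possible limit is a partition into two classes, and the iterates collapse to bounded rank.

We conjecture that almost every orbit converges. By Theorem 4.3, the remaining case is eventual rank between 2 and 16 with $\limsup\bar C_t>1/9$. Sharper Jacobian bounds might close it. We also do not know the smallest dimension with a cycle, or whether an unweighted graph can lead to one.

## A Linear Algebra and Analysis Background

**Theorem A.1** (Gale and Nikaido, 1965). *A smooth map $\mathbb R^k\to\mathbb R^k$ is injective if all principal minors of its Jacobian matrix are positive everywhere.*

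**Lemma A.2.** *Suppose that $\operatorname{sym}M\preceq\lambda I$ with $0<\lambda<1$, and that $\operatorname{sym}M\preceq W$ with $W\succeq0$. Then $\det(I-M)\ge(1-\lambda)^{\operatorname{tr}W/\lambda}$.*

*Proof.* Write $I-M=B+A$ with $B\succ0$ and $A$ antisymmetric. The eigenvalues of $B^{-1/2}AB^{-1/2}$ are imaginary, so $\det(B+A)\ge\det B$. The positive eigenvalues of $\operatorname{sym}M$ sum to at most $\operatorname{tr}W$. Apply to each of them the inequality $1-x\ge(1-\lambda)^{x/\lambda}$, valid on $[0,\lambda]$. ∎

We use two standard facts about null sets. Their preimages under submersions are null, and a nonzero analytic function on a connected manifold has a null zero set.

Let $\Gamma$ send a tuple of unit vectors to its Gram matrix. For $2\le k\le n$, the spanning tuples have full measure in $(S^{k-1})^n$, and on them $\Gamma$ is a submersion onto $\mathcal M_k$. So a subset of $\mathcal M_k$ is null exactly when its preimage is null.

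## B Proofs in Section 5

**Proof of Lemma 5.1.** The covariance of rows $i$ and $j$ of $C_{\mathbf y}(P)$ is $y_i^\top F_{\mathbf y}(P)y_j/(|y_i|_P|y_j|_P)$. Normalizing gives the first claim, and (2) follows by substitution. The derivative of $Px/|x|_P$ at $I$ in the direction $S$ is $Sx-qx/2$, which gives (3). ∎

Note that $C_{\mathbf y}$ and $F_{\mathbf y}$ do not change when the $y_i$ are multiplied by positive scalars. Also, $F_{\mathbf y}$ is homogeneous of degree one in $P$.

**Proof of Proposition 5.2.** Suppose that $\Phi(C^{(j)})\to J$. Along a subsequence, the centered and normalized rows of $C^{(j)}$ all converge to one unit vector $v\perp\mathbf 1$. Row $i$ of a correlation matrix is largest at position $i$. Hence $v_i=\max_lv_l$ for every $i$, which is impossible.

Thus $\kappa=\min_{C\in\mathcal K}\min_i(CHC)_{ii}$ is positive. Since $CHC\preceq C^2$, every $C\in\mathcal A$ with no constant row satisfies
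$$\lambda_j(\Phi C)\le\lambda_j(C^2)\big/\min_i(CHC)_{ii}.\tag{6}$$
For $t\ge1$ this gives $\lambda_j(C_{t+1})/\kappa\le(\lambda_j(C_t)/\kappa)^2$. So an eigenvalue that falls below $\kappa$ decays doubly exponentially. Let $k$ be the largest index for which this never happens. It exists because $\lambda_1\ge1$, and $k\le n-1$ because $H$ is singular.

Suppose that $k=1$. Interlacing on $2\times2$ submatrices gives $1-|(C_t)_{ij}|\le\lambda_2(C_t)$. All limit points have rank one and differ from $J$, so they are sign matrices. There are finitely many sign matrices, each is fixed, and $\Phi$ is continuous at each. Hence the orbit converges to one of them, at the stated rate. ∎

**Proof of Proposition 5.3.** Since $x^\top Sx-\mu^\top S\mu=(x+\mu)\cdot Sc$, we have
$$\mathbb E[p\,x^\top Sx]=\langle p(x+\mu),Sc\rangle\qquad\text{whenever }\mathbb Ep=0.\tag{7}$$

*The corrected derivative.* Let $\tilde q=q-\mathbb Eq$. Let $\tilde{\mathcal D}(S)=\mathcal D(S)+(\mathbb Eq)\Sigma$, which is (3) with $q$ replaced by $\tilde q$. Taking $p=\tilde q$ in (7) gives $\|\tilde q\|\le(1+|\mu|)\|Sc\|$. Therefore
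$$\operatorname{tr}\big(S\,\tilde{\mathcal D}(S)\big)=2\|Sc\|^2-\langle\tilde qx,Sc\rangle\ge(1-|\mu|)\|Sc\|^2.\tag{8}$$
If $\Sigma\succ0$, then $|\mu|<1$, so $\tilde{\mathcal D}$ is invertible. We have $\mathcal D(I)=\Sigma$ and $\tilde{\mathcal D}(I)=2\Sigma$. So $\mathcal D(S)=0$ forces $S$ to be a multiple of $I$, and then $S=0$. By (2), $F=F_{\mathbf y}$ is a local diffeomorphism on the stated set.

*Injectivity of $F$.* Suppose that $F(P)=F(Q)\succ0$. By (2) we may assume that $P$ and $Q$ are diagonal. Put $\tilde F(P)=\exp(\mathbb E\log y^\top Py)\,F(P)$. This map is homogeneous of degree two, so $\tilde F(P)=\tilde F(bQ)$ for some $b>0$.

For $p\in\mathbb R^k$, let $f(p)$ be the diagonal of $\tilde F(\operatorname{diag}e^{p})$. By (2) and (8), $Df$ is everywhere a positive diagonal matrix times a matrix with positive semidefinite symmetric part. For $\varepsilon>0$, the matrix $Df+\varepsilon I$ has the same form with positive definite symmetric part, so its principal minors are positive. By Theorem A.1, $f+\varepsilon\,\mathrm{id}$ is injective.

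Let $p$ and $p'$ correspond to $P$ and $bQ$. By (8), $Df(p')$ is invertible. For small $\varepsilon$, the implicit function theorem gives $p'_\varepsilon\to p'$ with $f(p'_\varepsilon)+\varepsilon p'_\varepsilon=f(p)+\varepsilon p$. Hence $p'_\varepsilon=p$, and so $P=bQ$. Homogeneity of $F$ gives $b=1$.

*The map $\Phi$.* Let $C=\Gamma(\mathbf x)\in\mathcal U_k$, and put $y_i=\Sigma^{1/2}x_i/d_i$ and $P=\Sigma^{-1}$. Then
$$\Gamma(\mathbf y)=\Phi(C),\qquad C_{\mathbf y}(P)=C,\qquad F_{\mathbf y}(P)=I.$$
The matrix $\Phi(C)$ determines $\mathbf y$ up to an orthogonal map, and the last equation then determines $P$. So $\Phi$ is injective. By the implicit function theorem, that equation can be solved smoothly for nearby $\mathbf y$. This gives a smooth local right inverse of $\Phi$ on $\mathcal M_k$, so $\Phi$ is a local diffeomorphism. ∎

**Proof of Lemma 5.4.** The function $\det\Sigma$ is analytic on $(S^{r-1})^n$, and it is nonzero on tuples that contain a regular simplex. So $\mathcal M_r\setminus\mathcal U_r$ is null. By Proposition 5.3 and induction, it suffices to prove the claim for $C_0$ or for $C_1$. We may take the free entries of the input to be independent standard Gaussians.

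For a data matrix with $m\le n$, the centered and normalized rows are independent and uniform on $S^{r-1}$. This proves the claim for $C_0$.

If $m>n$, then $C_0$ is a normalized nonsingular Wishart matrix, so it has a density on $\mathcal A$. For a graph $X$, we have $C_0=\Phi(X+J)$, and $X+J$ has a density on $\mathcal A$. In both cases it remains to show that $\Phi$ is almost everywhere a submersion from $\mathcal A$ to $\mathcal M_{n-1}$.

The map $\Phi$ is analytic on the set of matrices with no constant row. This set is connected, being the complement of finitely many affine subspaces of codimension $n-1\ge2$. The values of $\Phi$ have rank at most $n-1$. At a point of $\mathcal U_{n-1}$, the value has rank $n-1$ and the derivative has rank $\dim\mathcal M_{n-1}$. By analyticity, both statements hold almost everywhere. ∎

## C Proofs in Section 6

**Proof of Proposition 6.1.** The average of $u^a\bar u^b$ over a triangle vanishes unless $3$ divides $a-b$. The heights $59h$ and $-43h$ have weights $50/51$ and $1/51$. At these heights $|u|^2$ equals $368h^2$ and $2000h^2$. Hence
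$$\bar z:=\mathbb Ez=57h,\qquad\operatorname{Var}z=200h^2,\qquad\mathbb E|u|^2=400h^2,$$
and $\Sigma=\sigma I$. By (3), $\mathcal D/\sigma=2-T$, where $T(S)=\sigma^{-1}\operatorname{sym}\mathbb E[q\,xc^\top]$ and $T(I)=I$.

Modulo $I$, each $S$ has a unique representative with quadratic form
$$q=\rho z^2+2z\operatorname{Re}(\bar wu)+\operatorname{Re}(bu^2),\qquad(\rho,w,b)\in\mathbb R\times\mathbb C^2.$$
The coordinates of $T(S)$ are
$$\rho'=\tfrac1\sigma\mathbb E\big[q\big(z(z-\bar z)-\tfrac12|u|^2\big)\big],\qquad w'=\tfrac1{2\sigma}\mathbb E[q(2z-\bar z)u],\qquad b'=\tfrac1{2\sigma}\mathbb E[q\bar u^2].$$
Dropping the terms that average to zero gives
$$\begin{aligned}\rho'&=\tfrac1\sigma\,\mathbb E\big[z^3(z-\bar z)-\tfrac12z^2|u|^2\big]\,\rho,\\ w'&=\tfrac1{2\sigma}\mathbb E\big[z(2z-\bar z)|u|^2\big]\,w+\tfrac1{4\sigma}\mathbb E\big[(2z-\bar z)u^3\big]\,b,\\ b'&=\tfrac1{2\sigma}\mathbb E\big[z\bar u^3\big]\,w+\tfrac1{4\sigma}\mathbb E|u|^4\,b.\end{aligned}$$
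The moments that do not depend on $\chi$ are as follows.

| Moment | Value divided by $h^4$ |
|---|---|
| $\mathbb E[z(2z-\bar z)\lvert u\rvert^2]$ | $(50\cdot59\cdot61\cdot368+43\cdot143\cdot2000)/51=400\cdot3849$ |
| $\mathbb E\lvert u\rvert^4$ | $(50\cdot368^2+2000^2)/51=800\cdot264$ |
| $\mathbb E[z^3(z-\bar z)]$ | $(50\cdot59^3\cdot2+43^3\cdot100)/51=200\cdot2793$ |
| $\mathbb E[z^2\lvert u\rvert^2]$ | $(50\cdot59^2\cdot368+43^2\cdot2000)/51=400\cdot3321$ |

Thus $\rho'=-2\gamma\rho$, $w'=w+\beta_1b$ and $b'=\beta_2w+\gamma b$. Up to positive constant factors,
$$\beta_1\propto50\cdot61\cdot368^{3/2}\chi-143\cdot2000^{3/2},\qquad\beta_2\propto50\cdot59\cdot368^{3/2}\bar\chi-43\cdot2000^{3/2}.$$
This gives
$$\chi_0=\frac{143}{3050}\Big(\frac{125}{23}\Big)^{3/2}=0.59\ldots,\qquad\chi_1=\frac{43}{2950}\Big(\frac{125}{23}\Big)^{3/2}=0.18\ldots\qquad∎$$

**Proof of Theorem 4.1.** *Choosing the eigenvalue.* The derivative of $\chi\mapsto(\chi-\chi_0)(\bar\chi-\chi_1)$ at $\chi_0$ is multiplication by $\chi_0-\chi_1\ne0$. So for complex $\lambda$ near 1 there is a smooth function $\chi(\lambda)$, with $\chi(1)=\chi_0$, such that
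$$\beta_1\beta_2=(1-\lambda)(2-\gamma-\lambda).$$
The matrix in Proposition 6.1 then has the distinct eigenvalues $\lambda$ and $3-\gamma-\lambda$.

Let $F$ be the map of the configuration with parameter $\chi(\lambda)$. For small traceless symmetric $S$, define
$$G_\lambda(S)=\frac{3F(I+S)}{\operatorname{tr}F(I+S)}-I.$$
Then $G_\lambda(0)=0$, and the derivative at $0$ is $\mathcal D/\sigma$ modulo $I$. So there are linear coordinates $(\zeta,v)\in\mathbb C\times\mathbb R^3$, depending smoothly on $\lambda$, in which
$$G_\lambda(\zeta,v)=(\lambda\zeta,\;B_\lambda v)+O(|\zeta|^2+|v|^2).$$
All eigenvalues of $B_\lambda$ have modulus greater than one.

*Closing the orbit.* The rescaled map $G_{\lambda,\varepsilon}(\zeta,v)=\varepsilon^{-1}G_\lambda(\varepsilon\zeta,\varepsilon v)$ extends smoothly to $\varepsilon=0$, where it is linear. Let $N$ be so large that $\omega=e^{2\pi i/N}$ lies in the open range of $\lambda$ considered above. Consider the equation
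$$G^N_{\lambda,\varepsilon}(1,v)-(1,v)=0\tag{9}$$
in the five real unknowns $(\lambda,v)$. At $\varepsilon=0$ its left side is $(\lambda^N-1,(B_\lambda^N-I)v)$. This vanishes at $(\omega,0)$ and has an invertible derivative there.

By the implicit function theorem, (9) has a nondegenerate solution near $(\omega,0)$ for every small $\varepsilon>0$. The $\zeta$-coordinates of its orbit are close to $1,\omega,\dots,\omega^{N-1}$, so its least period is $N$. We obtain pairwise non-proportional matrices $P_0,\dots,P_{N-1}\succ0$ such that $F(P_t)$ is a positive multiple of $P_{t+1}$, with indices taken modulo $N$.

*Returning to correlations.* By Lemma 5.1, the matrices $C_{\mathbf x}(P_t)$ form a periodic orbit of $\Phi$ of rank three. To see that they are distinct, suppose that $C_{\mathbf x}(P)=C_{\mathbf x}(Q)$. Equality of Gram matrices gives a map $g$ with $Q=g^\top Pg$ that has every $x_i$ as an eigenvector. There are six distinct points at height $59h$, and any three of them are linearly independent. So $g$ is scalar, and $P$ and $Q$ are proportional.

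*Larger $n$.* Fix $N$ and $\varepsilon$. Distribute $n$ points among the nine locations, in proportions within $O(1/n)$ of those above. Then add to the points distinct small multiples of $(1,0)\in\mathbb R\times\mathbb C$, chosen independently of $\lambda$. For large $n$ and small displacements, the left side of (9) changes arbitrarily little in the $C^1$ norm. Its nondegenerate zero therefore persists, with the same least period. The $n$ points now lie on distinct rays, so the rows are distinct. ∎

## D Proofs in Section 7

**Proof of Proposition 7.1.** Let $C=\Gamma(\mathbf x)$ with $x_i\in\mathbb R^k$. The vectors $\Sigma^{1/2}x_i/d_i$ have the same Gram matrix. So there is a matrix $g$ with
$$g^\top g=\Sigma,\qquad gx_i=d_ix_i\ \text{ for all }i.$$
It is diagonalizable with positive eigenvalues. Put $\mathcal L(S)=g^{-\top}\mathcal D(S)g^{-1}$, and let $R$ be the derivative of $C_{\mathbf x}$ at $I$. By (2), $C_{\mathbf x}(g^\top Pg)=C_{\mathbf x}(P)$. So Lemma 5.1 gives $D\Phi(C)\circ R=R\circ\mathcal L$.

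*The trace of $\mathcal L$.* On symmetric matrices, the map $S\mapsto ASB^\top+BSA^\top$ has trace $\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}(AB)$. The first two terms of (3) give such a map, with $A=g$ and $B=g^{-\top}$. The last term is an average of rank-one maps, and it subtracts
$$\mathbb E\big[(g^{-1}x\cdot x)(g^{-1}x\cdot c)\big]=\mathbb E[c\cdot g^{-2}x]=\operatorname{tr}(g^{-2}g^\top g)=\operatorname{tr}(gg^{-\top}).$$
Therefore $\operatorname{tr}\mathcal L=\operatorname{tr}g\cdot\operatorname{tr}g^{-1}\ge k^2$. So $\mathcal L$ has an eigenvalue of modulus at least $2k/(k+1)>1$.

*The kernel of $R$.* It remains to show that $\mathcal L$ is the identity on $\ker R$. Then $R$ is injective on the unstable subspace of $\mathcal L$ and maps it into $E^u$.

Let $V$ be the matrix with rows $x_i$, and let $Q=\frac12\operatorname{diag}(q_i)$. The equation $RS=0$ reads
$$VSV^\top=QVV^\top+VV^\top Q.$$
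Projecting off the column space of $V$ shows that $QV=VA^\top$ for some $A$. Thus $Ax_i=q_ix_i/2$ and $S=A+A^\top$. Now (3) gives $\mathcal D(S)=A^\top\Sigma+\Sigma A$. The matrices $A$ and $g$ commute, since the $x_i$ are eigenvectors of both. Hence $\mathcal L(S)=S$. ∎

**Proof of Theorem 4.2.** Let $r$ be as in Lemma 5.4. Any limit lies in $\mathcal K$, so it is a fixed point, and it has rank at most $r$. If its rank is one, it is a sign matrix. So let $C_*$ be a fixed point of rank $k\in[2,r]$.

Split the tangent space of $\mathcal A$ invariantly as $E^u\oplus E'$. Choose norms for which $D\Phi(C_*)$ expands $E^u$ by at least $a$ and $E'$ by at most $b$, where $1<b<a$. Use the maximum of the two norms on the sum. On a small ball $\mathcal B$ around $C_*$, the nonlinear part of $\Phi$ has Lipschitz constant below $(a-b)/2$.

Suppose that two distinct points of $\mathcal B$ have a difference whose $E^u$ component is the larger one. The same then holds for their images, and that component grows by a factor of at least $(a+b)/2>1$. So the two orbits cannot both stay in $\mathcal B$.

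Take $\mathbf x_*\in(S^{r-1})^n$ with $\Gamma(\mathbf x_*)=C_*$. Moving its vectors within their span realizes every tangent vector of $\mathcal M_k$. By Proposition 7.1, some direction at $\mathbf x_*$ is mapped by $D\Gamma$ to a nonzero vector of $E^u$. In a small chart, each line in this direction contains at most one tuple whose orbit stays in $\mathcal B$. By Fubini's theorem, these tuples form a null set in the chart.

The set $\Gamma^{-1}(C_*)$ is compact, so finitely many such charts cover it. Hence $C_*$ has a neighborhood such that the matrices of $\mathcal M_r$ whose orbits stay in it form a null set. Countably many of these neighborhoods cover all fixed points of rank in $[2,r]$. An orbit in $\mathcal M_r$ that converges to such a point eventually enters one of the corresponding null sets. Lemma 5.4 completes the proof. ∎

## E Proofs in Section 8

### E.1 Proof of Proposition 8.1

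*Removing the all-ones eigenvector.* Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $\Sigma$, and let $L(S)=S\Sigma+\Sigma S$. Then
$$\det L=\prod_{j\le l}(\sigma_j+\sigma_l)\ge2^{k(k+1)/2}(\det\Sigma)^{(k+1)/2}.$$
For any $q\in\mathbb R^n$, put $S_q=L^{-1}\operatorname{sym}\mathbb E[q\,xc^\top]$ and $(Kq)_i=x_i^\top S_qx_i$. By (3) and Sylvester's determinant identity, $\det\mathcal D=\det L\cdot\det(I-K)$.

Since $S_{\mathbf 1}=I/2$, we have $K\mathbf 1=\mathbf 1/2$. Let $\tilde K$ be $HKH$ restricted to $\mathbf 1^\perp$. Then
$$\operatorname{Jac}(C)\ge2^{k(k+1)/2-1}\,|\det(I-\tilde K)|.\tag{10}$$

Let $\Pi$ be the orthogonal projection onto the vector functions $i\mapsto Sc_i$ with $S$ symmetric. The definition of $S_q$ says that $\Pi(qx)=2S_qc$. For $\mathbb Eq=0$, (7) therefore gives
$$\langle q,\tilde Kq\rangle=\tfrac12\|\Pi(qx)\|^2+\tfrac12\langle\Pi(qx),\Pi(q\mu)\rangle.\tag{11}$$

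Let $A$ and $A'$ be the operators on $\mathbf 1^\perp$ with quadratic forms $\|\Pi(qx)\|^2$ and $\|\Pi(q\mu)\|^2$. Then $0\preceq A\preceq I$ and $0\preceq A'\preceq|\mu|^2I$.

Put $\xi=\Sigma^{-1/2}c$. The functions $e_j\xi_l$ are orthonormal, and their span contains the range of $\Pi$. Also $\sum_{j,l}\mathbb E[(e_j\cdot x)^2\xi_l^2]=k$. The constant function contributes $\|\Pi x\|^2=1-|\mu|^2$ to the trace of the first form. Hence
$$\operatorname{tr}A\le k-1+|\mu|^2,\qquad\operatorname{tr}A'\le k|\mu|^2.$$

*Proof of (4).* By (11) and the AM–GM inequality,
$$\operatorname{sym}\tilde K\preceq W:=\Big(\frac12+\frac a4\Big)A+\frac1{4a}A'.$$
Since $|\mu|\le a$, we have $W\preceq\frac{1+a}2I$ and $\operatorname{tr}W\le\frac{1+a}2\big(k-1+\frac{a(1+a)}2\big)$. Lemma A.2 and (10) give (4).

*Proof of (5).* Rewrite (11) as
$$\langle q,\tilde Kq\rangle=\tfrac34\|\Pi(qx)\|^2+\tfrac14\|\Pi(q\mu)\|^2-\tfrac14\|\Pi(qc)\|^2.\tag{12}$$
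Let $\ell=\mathbb E[q\xi]$ and $v=\Sigma^{1/2}\mu$. Recall that $\tau=\operatorname{tr}\Sigma$. We have $|\ell|\le\|q\|$ and $|v|^2\le\tau|\mu|^2$.

Work in an eigenbasis of $\Sigma$. The range of $\Pi$ has the orthonormal basis
$$e_j\xi_j,\qquad\frac{\sqrt{\sigma_l}\,e_j\xi_l+\sqrt{\sigma_j}\,e_l\xi_j}{\sqrt{\sigma_j+\sigma_l}}\quad(j<l).$$
Expanding in this basis and using Lagrange's identity gives
$$\|\Pi(q\mu)\|^2=|\mu|^2|\ell|^2-\sum_{j<l}\frac{(v_j\ell_l-v_l\ell_j)^2}{\sigma_j+\sigma_l}\le|\mu|^2|\ell|^2-\frac{|v|^2|\ell|^2-(v\cdot\ell)^2}{\tau}.$$
The function $c$ lies in the range of $\Pi$, and $|c_i|^2=\tau-2\mu\cdot c_i$. Therefore
$$\|\Pi(qc)\|^2\ge\langle qc,c\rangle^2/\tau=4(v\cdot\ell)^2/\tau.$$

Put $\eta=\mathbb E[d^2]/\tau=(\operatorname{tr}(\Sigma^2)+|v|^2)/\tau$, which lies in $(0,1]$. The last two displays give
$$\|\Pi(q\mu)\|^2-\|\Pi(qc)\|^2\le\big(1-\tau-|v|^2/\tau\big)\|q\|^2\le(1-\eta)\|q\|^2.$$
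So (12) yields $\operatorname{sym}\tilde K\preceq(1-\varepsilon)I$ with $\varepsilon=\eta/4$. It also yields $\operatorname{sym}\tilde K\preceq\frac34A+\frac14A'$, whose trace is at most $k$. Since $\varepsilon^{\varepsilon/(1-\varepsilon)}\ge4^{-1/3}$ for $\varepsilon\le1/4$, Lemma A.2 gives
$$\det(I-\tilde K)\ge\varepsilon^{k/(1-\varepsilon)}\ge(4^{-4/3}\eta)^k.\tag{13}$$

It remains to bound $\eta$. From here on, $i$ and $j$ index points. Let $x_i'=\Sigma^{1/2}x_i/d_i$. Then
$$(x_i'-x_j')\cdot(\xi_i-\xi_j)=(1/d_i+1/d_j)(1-C_{ij}).$$
By Cauchy–Schwarz, $|\xi_i-\xi_j|^2\le(|\xi_i|^2/d_i^2+|\xi_j|^2/d_j^2)(d_i+d_j)^2$. Hence
$$1-C_{ij}\le|x_i'-x_j'|\,\big(|\xi_i|^2d_j^2+|\xi_j|^2d_i^2\big)^{1/2}.$$
Average over independent $i$ and $j$, and apply Cauchy–Schwarz again. This gives $\tau^2\le2\tau'\cdot2k\,\mathbb E[d^2]$, that is, $\eta\ge\tau/(4k\tau')$. Now (5) follows from (10), (13) and $4^{7/3}<26$. ∎

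### E.2 Proof of Proposition 8.2

Fix a spanning tuple $\mathbf y$. Let $Z$ be the set of $P\succ0$ with $C_{\mathbf y}(P)\in\mathcal N_k$. For $P\in Z$, every iterate $P_t=F_{\mathbf y}^t(P)$ is positive definite. Write $B_t=C_{\mathbf y}(P_t)$.

The ratio $|y_i|_{P_{t+1}}/|y_i|_{P_t}$ is the standard deviation of row $i$ of $B_t$. For $t\ge1$ it lies in $[\sqrt{\kappa/n},1]$. So $Z$ is the union of the sets $Z_j$, $j\ge1$, defined by requiring that for all $t\ge j$ and all $i$,
$$\big|\log|y_i|_{P_t}\big|\le jt,\qquad\lambda_k(B_t)\ge1/j,\qquad\prod_{u<t}\operatorname{Jac}(B_u)\ge e^{t/j}.$$
By Proposition 5.3 and change of variables, $\operatorname{vol}F^t_{\mathbf y}(Z_j)\ge e^{t/j}\operatorname{vol}Z_j$.

Now we bound the same volume from above. The principal $k\times k$ minors of $B_t$ sum to at least $j^{-k}$. So some principal submatrix $R$ has $\det R\ge j^{-k}/\binom nk$. Let $Y$ be the invertible matrix whose rows are the corresponding $y_i$. Then $YP_tY^\top=\Delta R\Delta$, where $\Delta$ is diagonal and $|\log\Delta_{ll}|\le jt$.

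The volume is invariant under $P\mapsto YPY^\top$. In the coordinates $(\log\Delta,R)$, its density is $2^k(\det R)^{-(k+1)/2}$. The entries of $R$ are bounded, and there are finitely many choices of $Y$. Hence $\operatorname{vol}F_{\mathbf y}^t(Z_j)=O(t^k)$, which forces $\operatorname{vol}Z_j=0$.

So $Z$ is null for every $\mathbf y$. By Fubini's theorem, there is a $P$ such that $C_{\mathbf y}(P)\notin\mathcal N_k$ for almost every $\mathbf y$. The map $y\mapsto P^{1/2}y/|y|_P$ is a diffeomorphism of the sphere. Therefore $\Gamma^{-1}(\mathcal N_k)$ is null, and so is $\mathcal N_k$. ∎

### E.3 Proof of Proposition 8.3

We may assume that $k\le r=\min(m,n)-1$ and that $\mathcal N$ is a Borel set. Let
$$\mathcal W=\{C\in\mathcal K:\ \lambda_{k+1}(C)=0,\ \ \lambda_k(\Phi^tC)\ge\kappa\text{ for all }t\ge0\}.$$
This is a compact subset of $\mathcal U_k$, and $\Phi(\mathcal W)\subset\mathcal W$. It contains all limit points of all orbits of eventual rank $k$. Below, $\Lambda$ denotes constants that depend only on $n$ and $k$.

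For a correlation matrix $C$ near $\mathcal W$, truncating the spectrum and rescaling the diagonal shows that $\operatorname{dist}(C,\mathcal M_k)\le\Lambda\lambda_{k+1}(C)$. Together with (6), this gives
$$\operatorname{dist}(\Phi C,\mathcal M_k)\le\Lambda\operatorname{dist}(C,\mathcal M_k)^2\qquad\text{for all }C\in\mathcal A\text{ near }\mathcal W.\tag{14}$$

Let $\mathcal Z_\delta$ be the set of correlation matrices $C$ such that, for all $t\ge0$,
$$\operatorname{dist}(\Phi^tC,\mathcal W)\le\delta,\qquad\operatorname{dist}(\Phi^tC,\mathcal M_k)\le\delta^{2^t}.$$
For small $\delta$, this set is closed and forward invariant. Each orbit of eventual rank $k$ enters $\mathcal Z_\delta$ for every $\delta>0$.

*Constructing the companion orbit.* Near $\Phi(\mathcal W)$, let $\Psi$ be the nearest-point projection onto $\mathcal M_k$ followed by the inverse of $\Phi|_{\mathcal U_k}$. It is smooth by Proposition 5.3. Extend $\Phi$ and $\Psi$, from neighborhoods of $\mathcal W$ and $\Phi(\mathcal W)$, to smooth self-maps of $\mathcal A$ with bounded first and second derivatives.

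Put $\pi_t=\Psi^t\circ\Phi^t$. Near $\mathcal W$, the map $\pi_1$ takes values in $\mathcal M_k$ and is the identity on $\mathcal M_k$. For $t\ge1$,
$$\pi_{t+1}-\pi_t=g_t\circ\Phi^{t-1},\qquad g_t=\Psi^t\circ\pi_1\circ\Phi-\Psi^t\circ\Phi.$$
By (14), $|g_t(C)|\le\Lambda^t\operatorname{dist}(C,\mathcal M_k)^2$ on a fixed neighborhood of $\mathcal W$. In particular, $Dg_t$ vanishes on $\mathcal M_k$ there. The chain rule bounds $D^2g_t$ by $\Lambda^t$.

It follows that $g_t$ is $2\Lambda^t\varepsilon$-Lipschitz on the points near $\mathcal W$ that lie within $\varepsilon$ of $\mathcal M_k$. Indeed, for two points at distance at least $\varepsilon$ we use the bound on $|g_t|$. For closer points we bound $Dg_t$ along the segment between them.

Taking $\varepsilon=\delta^{2^{t-1}}$, we find that $\pi_{t+1}-\pi_t$ has supremum norm and Lipschitz constant at most $\Lambda^t\delta^{2^{t-1}}$ on $\mathcal Z_\delta$. So $\pi=\lim\pi_t$ exists on $\mathcal Z_\delta$. As $\delta\to0$, both $\sup|\pi(C)-C|$ and the Lipschitz constant of $\pi-\pi_1$ tend to zero.

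By construction, $\pi=\Psi\circ\pi\circ\Phi$. For small $\delta$, this shows first that $\pi$ takes values in $\mathcal M_k$, and then that $\Phi\circ\pi=\pi\circ\Phi$. Suppose that an orbit of eventual rank $k$ has $C_T\in\mathcal Z_\delta$, and put $B=\pi(C_T)$. Then $\Phi^tB=\pi(C_{T+t})\in\mathcal M_k$. Since the orbit enters every $\mathcal Z_{\delta'}$, we have $|\Phi^tB-C_{T+t}|\to0$.

*Avoiding $\mathcal N$.* Work in $(S^{r-1})^n$. The map $\pi_1\circ\Gamma$ is a submersion to $\mathcal M_k$ at each point of the compact set $\Gamma^{-1}(\mathcal W)$, as one sees by moving the vectors within their span. Cover this set by finitely many relatively compact charts $(a,b)$ in which $\pi_1\circ\Gamma$ is the projection to $a$.

For small $\delta$, these charts cover $\Gamma^{-1}(\mathcal Z_\delta)$. On that set,
$$|\pi\Gamma(a,b)-\pi\Gamma(a',b)|\ge\Lambda^{-1}|a-a'|.$$
So for each $b$, the set of $a$ with $\pi\Gamma(a,b)\in\mathcal N$ is a Lipschitz image of a null set of the same dimension, and is null. By Fubini's theorem, $\{C\in\mathcal Z_\delta\cap\mathcal M_r:\pi(C)\in\mathcal N\}$ is null. By Lemma 5.4, almost every input avoids it. ∎

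### E.4 Proof of Theorem 4.3

Apply Proposition 8.3 with $\mathcal N=\mathcal N_k$, which is null by Proposition 8.2. For almost every input of eventual rank $k\ge2$, we obtain $B\notin\mathcal N_k$ whose orbit $B_t$ is asymptotic to $C_{T+t}$. In particular, $\inf_t\lambda_k(B_t)>0$.

Suppose that $k\ge17$. Then $2^{(k+1)/2}/(26k)\ge512/442$, and $\frac12(512/442)^{17}>2$. Multiplying (5) along the orbit gives
$$\prod_{u<t}\operatorname{Jac}(B_u)\ge2^t\Big(\frac{1-\bar B_0}{1-\bar B_t}\Big)^k\ge2^t(1-\bar B_0)^k.$$
So $B\in\mathcal N_k$, a contradiction. Hence $k\le16$, and Proposition 5.2 gives the first statement.

Suppose instead that $k\ge2$ and $\limsup\bar C_t\le1/9$. The same bound holds for $\bar B_t$. At $a=1/3$, the right side of (4) equals
$$\Big(\frac{2^{(k+2)/2}}3\Big)^{k-1}3^{-2/9}\ge\frac43\cdot3^{-2/9}>1.04.$$
Taking $a$ slightly larger than $1/3$, we get $\operatorname{Jac}(B_t)\ge1.01$ for all large $t$. Again $B\in\mathcal N_k$, a contradiction. So $k=1$, and Proposition 5.2 gives the second statement. ∎
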